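\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pass}{\mathrm{pass}}
\newcommand{\eps}{\varepsilon}

\title{Coverage Audits beyond the Zero-Miss Regime:\\[4pt]
Sharp Label Complexity, Adaptation, and Ranked Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coverage audit labels some of the $N$ items excluded by a candidate generator, in order to certify at error level $\delta$ that fewer than $m$ of them are relevant. Anthony and Salehzadeh Nobari showed that this takes $\Theta(N/m)$ labels when no relevant item has been missed, with constants that depend on the error probabilities. We determine the cost for every number $k<m$ of missed items, for all $m\le N/2$. Up to absolute constants it is $N\min\{1,m\log(1/\delta)/(m-k)^2\}$, and we give an explicit formula whose relative error tends to zero, uniformly in $k$ and $m$, as $\delta\to0$ and $N\to\infty$. For $k=0$ we give the exact value. When $k$ is unknown, the best possible overhead is the factor $1+\log\log(em)/\log(1/\delta)$, with leading constant one, and repeated exact hypergeometric tests attain it. Finally, we allow the auditor a ranking of the excluded items, with no guarantee on its quality. We determine, up to absolute constants and at every labelling, the cost for an auditor who knows the rank of each missed item to within a fixed factor. A single audit without this knowledge matches that cost up to an overhead of the same unavoidable order. All lower bounds hold for adaptive, randomised audits.
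\end{abstract}

\section{Introduction}
\label{sec:intro}

Document review, literature screening, and the preparation of annotated data commonly start by discarding most of a corpus. A filter, called the candidate generator, decides what is kept. The discarded items form the excluded pool, and an audit of that pool is used to certify that it contains few relevant items. Each audit label needs a human judgement, so the number of labels is the natural measure of cost.

Anthony and Salehzadeh Nobari~\cite[Section~4.5]{ASN} analysed this cost for a generator that has missed nothing. Suppose the excluded pool has $N$ items. Suppose also that an audit wrongly certifies ``fewer than $m$ relevant items'' with probability at most $\delta$, and issues the certificate with probability at least $1-\beta$ when there are none. They proved that in the latter case it uses at least
\begin{equation}
\label{eq:asn}
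(1-\beta-\delta)\,\frac Nm
\end{equation}
labels on average, while $(N/m)\log(1/\delta)+1$ labels suffice. These bounds differ by a factor that grows without limit as $\delta\to0$. More importantly, they do not give the cost of certifying a generator that has missed some items and still meets the target. We treat that case here.

\subsection{Motivating examples}

\paragraph{A generator tuned to its target.}
An analyst who minimises review burden subject to a coverage target will use up most of the permitted misses. The true miss count $k$ is then comparable with $m$, and an audit that requires a sample with no relevant items will usually fail. The cost now depends on the margin $\Delta=m-k$, which the auditor does not know.

\paragraph{A generator that thresholds a score.}
When the generator is a classifier or a retriever, the excluded items arrive ranked, and misses are expected near the top. The auditor would like to concentrate labels there. The certificate must nevertheless remain valid if the ranking is misleading, since the ranking comes from the system being audited.

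\subsection{Contributions}

Write $L=\log(1/\delta)$, and let $m\le N/2$, $\delta\le1/4$, and $\beta\le1/2$.
\begin{enumerate}[leftmargin=2em]
\item \textbf{Every miss count, with the sharp constant.}
With $k$ missed items, the minimax expected number of labels is
\[
(1-\beta)\,n_k(L)\,\bigl(1+O(\min\{L,N\}^{-1/4})\bigr),
\]
where $n_k$ is the explicit function of Definition~\ref{def:curve}. Throughout the parameter range it is within absolute constant factors of $N\min\{1,mL/\Delta^2\}$ (Theorem~\ref{thm:main}). For $k=0$ we replace~\eqref{eq:asn} by an equality, valid for all $m\le N$ and $\beta+\delta<1$ (Proposition~\ref{prop:zero}).

\item \textbf{The price of an unknown miss count.}
One audit is within a factor $1+\log\log(em)/L$ of the optimum at all $k$ simultaneously, and no audit does better. Both statements hold with the same vanishing relative error (Theorem~\ref{thm:adapt}).

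\item \textbf{Ranked pools.}
For every labelling, we give the order of the minimax cost over the labellings whose missed items have comparable ranks. One audit attains all of these local benchmarks to within $O(1+\log\log(em)/L)$, and this order is optimal (Theorem~\ref{thm:ranked}).
\end{enumerate}

\subsection{Relation to existing work}

The model is that of~\cite{ASN}, and Proposition~\ref{prop:zero} refines the planting argument given there. Callaghan and M\"uller-Hansen~\cite{CMH} use hypergeometric tests to stop screening, and Li and Kanoulas~\cite{LK} use rank-dependent sampling to estimate the number of relevant documents that remain.

For independent observations, the principle that a sequential test needs about $\log(1/\delta)$ divided by a Kullback--Leibler divergence goes back to Wald~\cite{Wald}. It suggests the order $NmL/\Delta^2$ when only a small part of the pool is sampled; see also~\cite{DKLR}. For finite populations, Lai~\cite{Lai} analyses sequential hypergeometric tests through weak convergence, and Waudby-Smith and Ramdas~\cite{WR} construct confidence sequences. Shekhar and Ramdas~\cite{SR} bound the optimal width of fixed-sample intervals under sampling without replacement, up to constants, when $\log(1/\delta)$ is much larger than $\log N$. Theorem~\ref{thm:main} concerns sequential cost, identifies the leading constant, and needs no relation between $\delta$ and $N$. It covers bounded miss counts and audits that approach a census.

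An iterated-logarithm cost for an unknown margin was discovered by Farrell~\cite{Farrell}. Non-asymptotic versions for independent sampling are given by Chen and Li~\cite{CL} and by Narayanan, Rozho\v n, T\v etek, and Thorup~\cite{NRTT}. The latter find an overhead of the same form as ours, up to constants, for quantile estimation. We borrow from this literature the device of assigning disjoint ranges of stopping times to different margins. Theorem~\ref{thm:adapt} adds the finite-pool statement and its leading constant. Error spending and geometrically spaced tests are standard~\cite{LD,HRMS}.

The ranked audit uses Neyman allocation~\cite{Neyman} estimated from a pilot sample, as in two-stage variance-adaptive estimation~\cite{DKLR,NRTT}. Valid sequential audits with weighted or stratified sampling are developed in~\cite{SXLLR,SSS}. Measuring an algorithm against the worst case over rearrangements of its input follows the order-oblivious instance optimality used in~\cite{NRTT}; we permit only rearrangements that roughly preserve ranks. We know of no earlier matching bounds for certification with a ranking.

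\section{Problem setup}
\label{sec:setup}

\subsection{Audit model}

Fix the corpus and the candidate generator, and identify the excluded pool with $\{1,\dots,N\}$. A labelling is a vector $y\in\{0,1\}^N$, and $|y|$ is its number of relevant items. In~\cite{ASN} these quantities are written $N_0$ and $M_0(g)$. The labels of the included pool are fixed arbitrarily and may be given to the auditor for free. None of our audits uses them.

An \emph{audit} inspects items one at a time and sees their true labels. Its next item, its decision to stop, and its verdict are functions of a random seed and the labels seen so far. It \emph{passes} if it certifies $|y|\le m-1$. Let $T$ be the number of distinct excluded items it inspects. The audit is \emph{valid} if
\[
\PP_y\{\pass\}\le\delta\qquad\text{whenever }|y|\ge m.
\]
It \emph{succeeds on} a set $\mathcal Y$ of labellings if $\PP_y\{\pass\}\ge1-\beta$ for every $y\in\mathcal Y$. Define
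\[
\OPT(\mathcal Y):=\inf\Bigl\{\max_{y\in\mathcal Y}\EE_yT:\ \text{the audit is valid and succeeds on }\mathcal Y\Bigr\},
\]
and put $\OPT_k:=\OPT(\{y:|y|=k\})$ for $0\le k<m$. The audit may be tailored to $\mathcal Y$, but validity is always required against all labellings.

We write $\PP_k$ and $\EE_k$ when $y$ is drawn uniformly subject to $|y|=k$, independently of the seed. For the analysis, we let an audit that has stopped go on inspecting the remaining items in index order. Let $K_n$ be the number of relevant items among the first $n$ distinct items inspected. Under $\PP_k$, whatever the audit, the uninspected labels are conditionally exchangeable given the past. The revealed labels are therefore distributed as successive draws without replacement from an urn with $k$ ones and $N-k$ zeros, independently of the seed.

\subsection{Conventions}

The following assumption is in force everywhere except in Proposition~\ref{prop:zero}.

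\begin{assumption}[Parameter range]
$1\le m\le N/2$, $\ 0<\delta\le1/4$, and $0\le\beta\le1/2$.
\end{assumption}

Logarithms are natural, and
\[
\Delta:=m-k,\qquad L:=\log(1/\delta)>1,\qquad \eps:=\tfrac14\min\{L,N\}^{-1/4}.
\]
Thus $1/(\eps^3\min\{L,N\})=256\eps$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $a\asymp b$ if $c\le a/b\le C$, and
\[
a\simeq b\qquad\text{if}\qquad (1+C\eps)^{-1}\le a/b\le1+C\eps .
\]
The relation $a\simeq b$ implies $a\asymp b$ for all parameter values, and it implies $a/b\to1$ uniformly as $\min\{L,N\}\to\infty$. Its lower half is equivalent to the pair of bounds $a\ge cb$ and $a\ge(1-C\eps)b$.

A hypergeometric variable $K$ with mean $\mu$ has variance at most $\mu$. By Hoeffding~\cite[Theorem~4]{Hoeffding}, its moment generating function is at most that of the corresponding binomial variable. Hence, for $x>0$,
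\begin{equation}
\label{eq:chernoff}
\PP\{K\le\mu-x\}\le e^{-x^2/(2\mu)},\qquad
\PP\{K\ge\mu+x\}\le e^{-x^2/(2\mu+2x/3)}.
\end{equation}

\section{Label complexity at every miss count}
\label{sec:main}

\subsection{The exact zero-miss value}

Let $q(n)=\binom{N-n}{m}/\binom Nm$ for $n=0,\dots,N$, and interpolate linearly. The differences $q(n)-q(n+1)=\binom{N-n-1}{m-1}/\binom Nm$ are non-increasing. So $q$ is convex, and it decreases strictly from $1$ to $0$ on $[0,N-m+1]$.

\begin{proposition}[Exact zero-miss complexity]
\label{prop:zero}
For $1\le m\le N$, $\delta>0$, $\beta\ge0$, and $\beta+\delta<1$,
\[
\OPT_0=(1-\beta)\,q^{-1}\Bigl(\frac{\delta}{1-\beta}\Bigr).
\]
\end{proposition}

\begin{proof}
Take a valid audit with $p:=\PP_0\{\pass\}\ge1-\beta$. Plant $m$ relevant items uniformly at random and keep the seed fixed. With conditional probability $q(T)$, they avoid the $T$ items inspected under the zero labelling, and the run is unchanged. By validity and Jensen's inequality,
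\[
\delta\ge\EE_0[\mathbf 1_{\pass}\,q(T)]\ge p\,q\bigl(\EE_0[T\mid\pass]\bigr).
\]
Thus $\EE_0T\ge p\,q^{-1}(\delta/p)$, and the right-hand side increases with $p$.

Conversely, let $x=q^{-1}(\delta/(1-\beta))$. With probability $\beta$, stop at once without passing. Otherwise draw a size in $\{\lfloor x\rfloor,\lceil x\rceil\}$ with mean $x$, inspect a uniform sample of that size, and pass if it contains no relevant item. The error probability is at most $(1-\beta)q(x)=\delta$, and the expected cost is $(1-\beta)x$.
\end{proof}

The bound~\eqref{eq:asn} results from replacing $q(x)$ by its tangent $1-mx/N$ at zero.

\subsection{The evidence curve}

When $k>0$, the audit will find relevant items and must weigh them against the non-relevant ones. Fix $0\le k<m$. For $r=1,\dots,\Delta$, put
\[
A_r(t):=k(1-t)+r,\qquad B_r(t):=(N-k)(1-t)-r+1,\qquad
\tau:=\frac{N-m+1}{N-k}\in(\tfrac12,1].
\]
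These functions are positive for $0\le t<\tau$, and $B_r(t)\ge B_\Delta(t)=(N-k)(\tau-t)$.

\begin{definition}[Evidence curve]
\label{def:curve}
For $0\le t<\tau$, let
\[
J(t):=\sum_{r=1}^{\Delta}\log\frac{A_r(t)\,B_r(0)}{A_r(0)\,B_r(t)} .
\]
For $\ell>0$, let $n_k(\ell)$ be the real number $n$ satisfying $J(n/N)=\ell$.
\end{definition}

We shall see that $J(t)$ is the log-likelihood ratio of $k$ against $m$ when a fraction $t$ of the relevant items, and the same fraction of the non-relevant items, have been seen. Its sensitivity to the observed count is measured by
\[
S(t):=\sum_{r=1}^\Delta w_r(t),\qquad w_r:=\frac1{A_r}+\frac1{B_r}.
\]

\begin{lemma}[Properties of the curve]
\label{lem:curve}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $J$ is a convex increasing bijection from $[0,\tau)$ to $[0,\infty)$. Hence $n_k$ is well defined and increasing, and $n_k(a\ell)\le a\,n_k(\ell)$ for $a\ge1$.
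\item The slope $I:=J'(0)$ lies in $[\Delta^2/(2m),\,2\Delta^2/m]$, and $N\ell/(I+2\ell)\le n_k(\ell)\le N\ell/I$. Consequently
\begin{equation}
\label{eq:order}
\tfrac14N\min\{1,m\ell/\Delta^2\}\le n_k(\ell)\le2N\min\{1,m\ell/\Delta^2\}.
\end{equation}
\item If $0<\eta<1$ and $0\le t\le(1-\eta)\tau$, then $J'(t)\le4J'(t/(1+\eta))$ and $kS(t)^2\le8J'(t)/\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiation gives
\begin{equation}
\label{eq:derivative}
J'(t)=\sum_{r=1}^\Delta\frac{Nr-k}{A_r(t)B_r(t)}.
\end{equation}
This is positive and increasing. Since $J(0)=0$ and $B_\Delta(\tau)=0$, part (a) follows.

Each $A_r$ and $B_r$ is affine and non-negative on $[0,\tau]$. Therefore
\begin{equation}
\label{eq:slopes}
J'(t)\le J'(s)\Bigl(\frac{\tau-s}{\tau-t}\Bigr)^2,\qquad 0\le s\le t<\tau.
\end{equation}
Taking $s=0$ and integrating gives $It\le J(t)\le It/(1-t/\tau)$, which yields the bounds on $n_k(\ell)$ in terms of $I$. Moreover,
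\[
I=\sum_{r=1}^\Delta\Bigl(\frac r{k+r}+\frac{r-1}{N-k-r+1}\Bigr).
\]
The first fraction lies between $r/m$ and $\Delta/m$, and the second between $0$ and $\Delta/m$. Together with $n_k(\ell)\le N$, this proves (b).

The first claim of (c) is~\eqref{eq:slopes} with $s=t/(1+\eta)$. For the second, $A_r\ge\eta k$ and $B_r\ge\eta(N-m+1)\ge\eta k$, so $kw_r\le2/\eta$. Hence
\[
kS^2\le2\sum_rw_r\sum_{j\le r}kw_j\le\frac4\eta\sum_rrw_r.
\]
Finally, $A_r+B_r\le N+1$ and $Nr-k\ge r(N+1)/2$, so~\eqref{eq:derivative} gives $J'\ge\frac12\sum_rrw_r$.
\end{proof}

\subsection{Concentration of the likelihood ratio}

Write $(a)_j=a(a-1)\cdots(a-j+1)$. Given the seed, a particular sequence of $n$ revealed labels with $j$ ones has $\PP_k$-probability $(k)_j(N-k)_{n-j}/(N)_n$. On histories that are possible under $\PP_k$, the likelihood ratio of $\PP_m$ to $\PP_k$ is therefore
\begin{equation}
\label{eq:lr}
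e^{-\Lambda_n}:=\prod_{r=1}^\Delta\frac{k+r}{k+r-K_n}\cdot\frac{(N-k-r+1-n+K_n)_+}{N-k-r+1},
\end{equation}
where $x_+=\max\{x,0\}$ and $\Lambda_n=\infty$ is allowed. Put $D_n:=K_n-kn/N$. If $t=n/N<\tau$ and $D_n>-B_\Delta(t)$, then
\begin{equation}
\label{eq:expansion}
\Lambda_n=J(t)+\sum_{r=1}^\Delta\Bigl[\log\Bigl(1-\frac{D_n}{A_r(t)}\Bigr)-\log\Bigl(1+\frac{D_n}{B_r(t)}\Bigr)\Bigr].
\end{equation}
If $D_n\le-B_\Delta(t)$, then $\Lambda_n=\infty$. The next lemma controls the deviation from the curve without assuming that $k$ or $K_n$ is large.

\begin{lemma}[Uniform concentration]
\label{lem:conc}
Let $0<\eta<1$, $0<t\le(1-\eta)\tau$, and $x>0$. Then
\begin{equation}
\label{eq:upper_dev}
\PP_k\Bigl\{\max_{n\le Nt}\Lambda_n>J(t)+x\Bigr\}\le\frac{CtJ'(t)}{\eta x^2}+\frac{Ct}{\eta^2N}.
\end{equation}
If $Nt$ is an integer, then also
\begin{equation}
\label{eq:lower_dev}
\PP_k\{\Lambda_{Nt}<J(t)-x\}\le\frac{CtJ'(t)}{\eta x^2}+\frac2x.
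\end{equation}
\end{lemma}

\begin{proof}
If $k=0$, then $D_n=0$ and there is nothing to prove. Let $k\ge1$. The hypergeometric variance formula gives $\EE_kD_n^2\le k(n/N)(1-n/N)$.

Let $D^*=\max_{n\le Nt}|D_n|$. The proportion $(k-K_n)/(N-n)$ of relevant items remaining is a martingale, and hence so is $D_n/(N-n)$. For $t\le1/2$, Doob's $L^2$ inequality gives $\EE_k(D^*)^2\le16kt$. For $t>1/2$, apply this bound to the first half of the urn sequence and to the first half of its reversal. In both cases $\EE_k(D^*)^2\le32kt$.

If $D^*\le B_\Delta(t)/2$, then~\eqref{eq:expansion} and the monotonicity of $J$ and $S$ give $\Lambda_n\le J(t)+2D^*S(t)$ for all $n\le Nt$. By Markov's inequality, the probability in~\eqref{eq:upper_dev} is at most
\[
\frac{128ktS(t)^2}{x^2}+\frac{128kt}{B_\Delta(t)^2}.
\]
Now use Lemma~\ref{lem:curve}(c) and $B_\Delta(t)\ge\eta N/2$.

For~\eqref{eq:lower_dev}, write $D=D_{Nt}$ and $\kappa=k(1-t)>0$. Then $D\le\kappa$, because $K_{Nt}\le k$. If $D\le0$, then $\Lambda_{Nt}\ge J(t)$. Suppose $D>0$, and let $f(u)=-\log(1-u)-u=\sum_{j\ge2}u^j/j$. Both $f(u)$ and $f(u)/u^2$ increase on $(0,1)$, so
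\[
\sum_{r=1}^\Delta f\Bigl(\frac D{\kappa+r}\Bigr)
\le\frac{D^2}{\kappa^2}\int_0^\infty f\Bigl(\frac\kappa{\kappa+r}\Bigr)\,dr
=\frac{D^2}{\kappa^2}\Bigl[r\log\Bigl(1+\frac\kappa r\Bigr)\Bigr]_{0}^{\infty}
=\frac{D^2}\kappa.
\]
By~\eqref{eq:expansion}, we therefore have $J(t)-\Lambda_{Nt}\le|D|S(t)+D^2/\kappa$ in all cases. The first term exceeds $x/2$ with probability at most $4ktS(t)^2/x^2$, and the second with probability at most $2/x$. Lemma~\ref{lem:curve}(c) completes the proof.
\end{proof}

\subsection{Why no audit can pass early}

We state the lower bound for a set $W$ of stopping times, so that it can be reused in Section~\ref{sec:adapt}.

\begin{lemma}[Early passing]
\label{lem:early}
Let $\ell\ge L$ and $W\subseteq[0,N]$, and suppose an audit satisfies $\PP_m\{\pass,\,T\in W\}\le e^{-\ell}$. Then, for $0<\theta\le1/8$,
\begin{align}
\PP_k\{\pass,\ T\in W,\ T\le(1-\eps)n_k(\ell)\}&\le C\eps,\label{eq:sharp}\\
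\PP_k\{\pass,\ T\in W,\ T\le\theta\,n_k(\ell)\}&\le e^{-3\ell/4}+C\theta.\label{eq:crude}
\end{align}
\end{lemma}

\begin{proof}
The event $\{\pass,\,T=n\}$ is determined by the seed and the first $n$ revealed labels. Change measure on its intersection with $\{\Lambda_n\le z\}$, and sum over $n$. This gives
\begin{equation}
\label{eq:change}
\PP_k\{\pass,\ T\in W,\ T\le Nt\}\le e^{z-\ell}+\PP_k\Bigl\{\max_{n\le Nt}\Lambda_n>z\Bigr\}.
\end{equation}

First let $t=(1-\eps)n_k(\ell)/N$ and $g=\ell-J(t)$. Convexity gives $g\ge\eps\ell$ and $g\ge\eps tJ'(t)$. Take $z=J(t)+g/2$, and use~\eqref{eq:upper_dev} with $\eta=\eps$. The right-hand side of~\eqref{eq:change} is at most
\[
e^{-g/2}+\frac C{\eps^2g}+\frac C{\eps^2N}\le\frac C{\eps^3\min\{L,N\}}\le C\eps.
\]

Next let $t=\theta n_k(\ell)/N$. Convexity gives $J(t)\le\ell/8$ and $tJ'(t)\le J(2t)\le2\theta\ell$. Take $z=\ell/4$, and use~\eqref{eq:upper_dev} with $\eta=1/2$ and $x=\ell/8$. This proves~\eqref{eq:crude}.
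\end{proof}

\subsection{A matching hypergeometric audit}

Let $H_n(j):=\PP\{\mathrm{Hypergeom}(N,m,n)\le j\}$. The exact $p$-value $H_n(K_n)$ does not involve $k$, but it is at least as effective as the likelihood ratio for every $k$.

\begin{lemma}[Power of the exact test]
\label{lem:power}
Let $\ell\ge L$, and let $n$ be an integer with $(1+\eps)n_k(\ell)\le n\le N$ and $|n-N\tau|\ge\eps N\tau$. Then $\PP_k\{H_n(K_n)>e^{-\ell}\}\le C\eps$.
\end{lemma}

\begin{proof}
The ratio~\eqref{eq:lr} is non-decreasing in $K_n$, and $\PP_m$ gives no mass to values of $K_n$ below its $\PP_k$-support. Summing over the values up to the observed one gives $H_n(K_n)\le e^{-\Lambda_n}$. Put $t=n/N$.

Suppose $t\le(1-\eps)\tau$. Let $s=t/(1+\eps)$ and $x=J(t)-J(s)$. Then $J(s)\ge\ell$, and convexity gives $x\ge\eps sJ'(s)\ge\eps\ell$. By Lemma~\ref{lem:curve}(c), $tJ'(t)\le5sJ'(s)\le5x/\eps$. Hence~\eqref{eq:lower_dev} gives $\PP_k\{\Lambda_n<\ell\}\le C/(\eps^2x)\le C\eps$.

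Suppose instead $t\ge(1+\eps)\tau$. The number of non-relevant items seen is
\[
(N-k)t-D_n\ge(1+\eps)(N-m+1)-D_n.
\]
Unless $D_n>\eps N/2$, this exceeds $N-m$, and then $H_n(K_n)=0$. By Chebyshev's inequality, the exception has probability at most $2/(\eps^2N)\le C\eps$.
\end{proof}

\begin{definition}[Checkpoint audit]
\label{def:checkpoint}
Fix a design margin $\Delta_0\in\{1,\dots,m\}$. Put $u_0=\frac14N\min\{1,m/\Delta_0^2\}$ and, for $i\ge1$,
\[
u_i=(1+\eps)^iu_0,\qquad \nu_i=\min\{N,\lceil u_i\rceil\},\qquad
\ell_i=L+\log(2/\eps)+(1+\eps)\log i.
\]
Inspect the pool in uniformly random order. Pass at the first checkpoint $\nu_i$ at which $H_{\nu_i}(K_{\nu_i})\le e^{-\ell_i}$. If the test at $\nu_i=N$ fails, stop without passing.
\end{definition}

\begin{proposition}[Cost of the checkpoint audit]
\label{prop:checkpoint}
The checkpoint audit is valid, and it passes with probability one whenever $|y|<m$. If $|y|=k$ and $1\le\Delta\le\Delta_0$, then
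\[
\EE_yT\le(1+C\eps)\,n_k(L'),\qquad L':=L+\log\log(e\Delta_0/\Delta).
\]
\end{proposition}

\begin{proof}
If $|y|\ge m$, the $i$th test passes with probability at most $e^{-\ell_i}$. These bounds sum to at most $\delta$, since $\sum_ii^{-1-\eps}\le2/\eps$. If $|y|<m$, then $H_N(K_N)=0$. It remains to bound the cost, whose distribution depends on $y$ only through $k$.

\textbf{The levels that matter.}
Let $U=N\min\{1,mL'/\Delta^2\}$. By~\eqref{eq:order},
\[
u_0\le U/4\le n_k(L')\le2U,\qquad U/u_0\le4L'(\Delta_0/\Delta)^2.
\]
Let $G\ge3$, and let $i_*$ be the first index with $u_{i_*}\ge GU$. Then
\[
1/\eps\le i_*\le(C/\eps)\,(\log G)\log(eL')\log(e\Delta_0/\Delta).
\]
Since $1/\eps\le4L^{1/4}$, it follows that
\[
\ell_{i_*}\le(1+\eps)L'+C\log(eL')+2\log\log G,
\]
with $C$ independent of $G$. We can therefore fix an absolute constant $G$ such that $\ell_{i_*}+2\le GL'/8$. As $\eps L'\ge(L')^{3/4}/4$, we also have
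\[
\ell:=\max\{L',\ell_{i_*}\}\le(1+C\eps)L'.
\]

\textbf{Late checkpoints.}
Let $i=i_*+j$ with $j\ge0$ and $\nu_i<N$. Then $U<N$, so $U=NmL'/\Delta^2$, and
\[
\ell_i\le\ell_{i_*}+2\eps j\le(\ell_{i_*}+2)(1+\eps)^j\le\frac{\nu_i\Delta^2}{8mN}.
\]
By the first inequality in~\eqref{eq:chernoff}, the $i$th test passes if $K_{\nu_i}\le\nu_i(k+m)/(2N)$. By the second, this condition fails with probability at most $\exp(-\nu_i\Delta^2/(8mN))$. Since $\nu_{i+1}\le2\nu_i$, when $\nu_{i_*}<N$ we obtain
\begin{equation}
\label{eq:tail}
\int_{\nu_{i_*}}^N\PP_k\{T>x\}\,dx\le\int_0^\infty e^{-x\Delta^2/(16mN)}\,dx=\frac{16U}{L'}\le C\eps\,n_k(L').
\end{equation}
When $\nu_{i_*}=N$, the left-hand side is zero.

\textbf{The typical stopping point.}
For $x\ge u_0$, the interval $[\min\{x,N\},\,(1+\eps)x+1]$ contains a checkpoint. Apply this with $x=(1+\eps)n_k(\ell)$. If the checkpoint found is within $\eps N\tau$ of $N\tau$, apply it again with $x=(1+\eps)N\tau$. We obtain a checkpoint $\nu$ that either equals $N$ or satisfies the hypotheses of Lemma~\ref{lem:power}. By~\eqref{eq:order}, $n_k(\ell)\ge\min\{L,N\}/4\ge1/(16\eps)$, so rounding is negligible and
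\[
\nu\le(1+C\eps)n_k(\ell)\le(1+C\eps)n_k(L').
\]
If $\nu<\nu_{i_*}$, the test at $\nu$ has level at least $e^{-\ell}$, and so $\PP_k\{T>\nu\}\le C\eps$. Finally,
\[
\EE_kT\le\nu+(\nu_{i_*}-\nu)_+\,\PP_k\{T>\nu\}+\int_{\nu_{i_*}}^N\PP_k\{T>x\}\,dx.
\]
The claim follows from $\nu_{i_*}\le Cn_k(L')$ and~\eqref{eq:tail}.
\end{proof}

\subsection{The minimax label complexity}

\begin{theorem}[Sharp label complexity at every miss count]
\label{thm:main}
For every $0\le k<m$,
\[
\OPT_k\simeq(1-\beta)\,n_k\bigl(\log(1/\delta)\bigr).
\]
In particular, with constants independent of $N$, $m$, $k$, $\delta$, and $\beta$,
\[
\OPT_k\asymp N\min\Bigl\{1,\ \frac{m\log(1/\delta)}{(m-k)^2}\Bigr\}.
\]
\end{theorem}

\begin{proof}
For the upper bound, run the checkpoint audit with $\Delta_0=\Delta$ with probability $1-\beta$, and otherwise stop without passing. In Proposition~\ref{prop:checkpoint} we then have $L'=L$.

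For the lower bound, take a valid audit that succeeds whenever $|y|=k$. Then $\PP_k\{\pass\}\ge1-\beta$, and Lemma~\ref{lem:early} applies with $W=[0,N]$ and $\ell=L$. By~\eqref{eq:sharp},
\[
\EE_kT\ge(1-\beta-C\eps)(1-\eps)\,n_k(L).
\]
Since $\delta^{3/4}<0.36$, a small absolute choice of $\theta$ makes the right-hand side of~\eqref{eq:crude} at most $0.4$. This gives $\EE_kT\ge0.1\,\theta\,n_k(L)$. These two bounds prove the first statement, because $\max_{|y|=k}\EE_yT\ge\EE_kT$. The second follows from~\eqref{eq:order}.
\end{proof}

\begin{remark}[Recall targets]
Suppose the included pool has been reviewed and contains $M_1>0$ relevant items. Recall is at least $\gamma\in(0,1]$ exactly when $|y|<m:=\lfloor M_1(1-\gamma)/\gamma\rfloor+1$. Whenever this $m$ is at most $N/2$, our theorems also give the cost of certifying the recall target.
\end{remark}

\section{Auditing with an unknown miss count}
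\label{sec:adapt}

The audit that attains $\OPT_k$ is tuned to $k$. To measure the loss from not knowing $k$, define
\[
\rho:=\inf\ \max_{y:\,|y|<m}\ \frac{\EE_yT}{\OPT_{|y|}},
\]
where the infimum is over valid audits that succeed on $\{y:|y|<m\}$. Such an audit has to share its error probability among roughly $\log m$ scales of the margin. The next theorem shows that, to first order, this is the entire loss.

\begin{theorem}[Price of adaptation]
\label{thm:adapt}
We have
\[
\rho\simeq1+\frac{\log\log(em)}{\log(1/\delta)}.
\]
The upper bound is attained by running the checkpoint audit with $\Delta_0=m$ with probability $1-\beta$.
\end{theorem}

\begin{proof}
Write $h=\log\log(em)$. The upper bound follows from Proposition~\ref{prop:checkpoint}, Theorem~\ref{thm:main}, and the inequality $n_k(L+h)\le(1+h/L)n_k(L)$.

For the lower bound, fix $c_0\in(0,1/8]$ such that the term $C\theta$ in~\eqref{eq:crude} is at most $0.02$ for $\theta\le c_0$. Let $C_1\ge4$ be a sufficiently large absolute constant. If $h\le C_1\eps L$, the trivial bound $\rho\ge1$ suffices. Otherwise $h>C_1L^{3/4}/4$. Thus $h$ is as large as we wish, and $m=\exp(e^h-1)$. In particular,
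\[
L\le h^{4/3}\le N,\qquad \eps=\tfrac14L^{-1/4}\ge\tfrac14h^{-1/3}.
\]

Let $M=\lfloor\log m/(4\log h)\rfloor$ and $\ell=L+\log M$. Since $h-\log\log h-C\le\log M\le h$, we have
\begin{equation}
\label{eq:ell}
(1-\eps)(L+h)\le\ell\le L+h\le\min\{2h^{4/3},\,2hL\}.
\end{equation}
For $j=1,\dots,M$, let $\Delta_j=\lceil mh^{-j}\rceil\ge m^{3/4}$ and $k_j=m-\Delta_j$. Then $m\ell/\Delta_j^2\le1$. The slope $I$ belonging to $k_j$ is at least $\sqrt m/2\ge2\ell/\eps$, so Lemma~\ref{lem:curve}(b) gives
\begin{equation}
\label{eq:linear}
n_{k_j}(\ell)\ge\frac{\ell}{(1+\eps)L}\,n_{k_j}(L).
\end{equation}

Consider the windows $W_j=\bigl(c_0\eps\,n_{k_j}(L),\ n_{k_j}(\ell)\bigr]$. By~\eqref{eq:order},
\[
W_j\subseteq\Bigl(\frac{c_0\eps NLh^{2j}}{16m},\ \frac{2N\ell h^{2j}}m\Bigr].
\]
These intervals are disjoint, because $\ell\le2hL$ and $c_0\eps h\ge64$ for large $h$. For any valid audit, some $j$ therefore satisfies
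\[
\PP_m\{\pass,\,T\in W_j\}\le\delta/M=e^{-\ell}.
\]

Put $k=k_j$. Applying~\eqref{eq:crude} with $W=[0,N]$, level $L$, and $\theta=c_0\eps$ gives
\[
\PP_k\{\pass,\ T\le c_0\eps\,n_k(L)\}\le\min\{0.38,\,C\eps\}.
\]
Now apply both parts of Lemma~\ref{lem:early} with $W=W_j$ and level $\ell$. If the audit succeeds whenever $|y|=k$, we obtain
\[
\PP_k\{T>(1-\eps)n_k(\ell)\}\ge1-\beta-C\eps,
\qquad
\PP_k\{T>c_0n_k(\ell)\}\ge0.1-e^{-3\ell/4}\ge0.05.
\]
Hence $\EE_kT\ge(1-\beta)n_k(\ell)/(1+C\eps)$. By~\eqref{eq:ell}, \eqref{eq:linear}, and Theorem~\ref{thm:main}, this is at least $(1+h/L)\,\OPT_k/(1+C\eps)$.
\end{proof}

\section{Ranked excluded pools}
\label{sec:ranked}

Theorem~\ref{thm:main} takes the worst case over the positions of the missed items. We now regard the index of an item as its rank under a score fixed before the audit, with the most suspicious items first, and ask how the cost depends on those positions.

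\subsection{A local benchmark}

Let $y$ have relevant items at ranks $r_1<\dots<r_k$, where $k<m$. The quantity $\OPT(\{y\})$ is not a useful benchmark, since it lets the auditor set aside exactly the missed items and run a zero-count audit on the rest. We instead let the auditor know each rank up to a fixed factor. Let $\mathcal U(y)$ consist of the labellings with exactly $k$ relevant items whose ranks $r_1'<\dots<r_k'$ satisfy
\[
r_j/32\le r'_j\le32\,r_j,\qquad j=1,\dots,k.
\]
The factor $32$ is chosen for convenience in the lower bound.

For integers $s\ge0$ with $2^s\le N$, let \emph{block} $s$ consist of the items with ranks in $[2^s,2^{s+1})$, and let $k_s$ be its number of relevant items. Define
\begin{equation}
\label{eq:psi}
R_y(b):=\sum_{s:\,2^s>b}\sqrt{2^sk_s},
\qquad
\Psi(y,\ell):=\min\Bigl\{N,\ \frac{N\ell}\Delta+\inf_{b\ge0}\Bigl(b+\frac{\ell\,R_y(b)^2}{\Delta^2}\Bigr)\Bigr\}.
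\end{equation}
The three terms in the sum pay for a uniform search for unexpected misses, a census of the top of the ranking, and a stratified count of the misses further down.

\begin{lemma}[Properties of $\Psi$]
\label{lem:psi}
The function $\Psi(y,\cdot)$ is non-decreasing, $\Psi(y,a\ell)\le a\Psi(y,\ell)$ for $a\ge1$, and $\Psi(y,\ell)\le2Nm\ell/\Delta^2$. If $y'\in\mathcal U(y)$, then $\Psi(y',\ell)\le C\Psi(y,\ell)$.
\end{lemma}

\begin{proof}
The first two claims are immediate. The third follows from the Cauchy--Schwarz bound $R_y(0)^2\le2Nk$. For the last, the block counts of $y'$ satisfy $k'_s\le\sum_{u\ge s-5}k_u$. Thus
\[
R_{y'}(32b)\le\sum_{u:\,2^u>b}\sqrt{k_u}\sum_{s\le u+5}2^{s/2}\le20R_y(b).\qedhere
\]
\end{proof}

\subsection{A lower bound at every labelling}

\begin{proposition}[Local lower bound]
\label{prop:local}
For every $y$ with $|y|<m$, we have $\OPT(\mathcal U(y))\ge c\,\Psi(y,L)$.
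\end{proposition}

\begin{proof}
Take a valid audit that succeeds on $\mathcal U(y)$, and let $\bar T=\max_{y'\in\mathcal U(y)}\EE_{y'}T$.

\textbf{The search term.}
Hold the $k$ relevant items of $y$ fixed. The audit then becomes a valid zero-miss audit of the other $N-k$ items, with threshold $\Delta\le(N-k)/2$. Theorem~\ref{thm:main} gives
\begin{equation}
\label{eq:floor}
\bar T\ge c\min\{N,NL/\Delta\}.
\end{equation}
In particular, $n:=\lceil20\bar T\rceil\le C\bar T$. Put $b=C_2n$, where $C_2\ge32$ is an absolute constant fixed below. If $b\ge N/32$, we are done, because $\Psi\le N$. Assume $b<N/32$.

\textbf{A distribution on $\mathcal U(y)$.}
Choose the integer $\sigma$ with $N/32<2^\sigma\le N/16$. Define strata of ranks, and counts, by
\[
\mathcal D_s=[2^{s+2},2^{s+3}),\quad \kappa_s=k_s\quad(0\le s<\sigma),
\qquad
\mathcal D_\sigma=[2^{\sigma+2},N],\quad \kappa_\sigma=\sum_{s\ge\sigma}k_s.
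\]
Let $N_s$ be the number of items in $\mathcal D_s$. Then $\kappa_s\le N_s/4$ for $s<\sigma$, and $N_\sigma\ge3N/4$. Under $\PP$, let the relevant items form independent uniform $\kappa_s$-subsets of the strata. A relevant item from a block $s<\sigma$ has its rank multiplied by a factor between $2$ and $8$. The others move from $(N/32,N]$ to $(N/8,N]$. So $\PP$ is supported on $\mathcal U(y)$.

Call stratum $s$ \emph{active} if $2^s>b$ and $\kappa_s\ge1$. Since $N_s\ge2^s$,
\begin{equation}
\label{eq:geometric}
\sum_{s\text{ active}}\frac n{N_s}\le\frac2{C_2}.
\end{equation}
Put $R=\sum_{s\text{ active}}\sqrt{N_s\kappa_s}$. We have $2^\sigma>b$ and $\sum_{s\ge\sigma}\sqrt{2^sk_s}\le\sqrt{2N\kappa_\sigma}$, so $R_y(b)\le2R$. If $R\le8\Delta$, then $LR_y(b)^2/\Delta^2\le256L\le256NL/\Delta$, and the claim follows from~\eqref{eq:floor} and $b\le C\bar T$. Assume therefore that $\lambda:=\Delta/R<1/8$.

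\textbf{A distribution on which the audit must not pass.}
Let $d_s=\lceil\lambda\sqrt{N_s\kappa_s}\rceil$ for active strata, and $d_s=0$ otherwise. Then $d_s\le\Delta$ and $\sum_sd_s\ge\Delta$. Also
\[
\kappa_s+d_s\le\tfrac23N_s.
\]
Indeed, the left-hand side is at most $N_s/4+N_s/16+1$ with $N_s\ge4$ when $s<\sigma$, and at most $m\le N/2$ when $s=\sigma$. Define $\QQ$ in the same way as $\PP$, with counts $\kappa_s+d_s$. Under $\QQ$ there are at least $m$ relevant items.

The event $\{\pass,\,T\le n\}$ has $\QQ$-probability at most $\delta$. By Markov's inequality, its $\PP$-probability is at least $0.45$. Let $\mathcal K$ be the Kullback--Leibler divergence $\mathrm{KL}(\PP\,\|\,\QQ)$ restricted to the seed and the first $n$ revealed labels, and let $\mathrm{kl}$ denote the divergence between Bernoulli laws. Data processing gives
\begin{equation}
\label{eq:kl_lower}
\mathcal K\ge\mathrm{kl}(0.45,\delta)\ge c_1L
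\end{equation}
for an absolute $c_1>0$, because $\delta\le1/4$.

\textbf{The information in one label.}
Under either law, given any history, the unseen relevant items of a stratum are uniformly placed among its uninspected items. Hence only labels from active strata contribute to the chain rule for $\mathcal K$. Suppose the next item lies in an active stratum $s$ with $N'$ uninspected items, of which $a$ are relevant under $\PP$. Then $N'\ge N_s-n\ge5N_s/6$, so $(a+d_s)/N'\le4/5$. Using $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$ and $1\le d_s^2\le2\lambda^2N_s\kappa_s+2$, we find
\[
\mathrm{kl}\Bigl(\frac a{N'},\frac{a+d_s}{N'}\Bigr)
\le\frac{6d_s^2}{N_s(a+d_s)}
\le12\lambda^2\frac{\kappa_s}{a+1}+\frac{12}b.
\]

The audit may steer towards strata in which $a$ happens to be small. To control this, generate its observations under $\PP$ from independent urn sequences, one for each stratum. The $i$th new item inspected in a stratum receives the $i$th label of that stratum's sequence. Let $X_s$ be the number of ones among the first $n$ terms of sequence $s$. Whatever the audit does, $a\ge\kappa_s-X_s$, so at every step
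\[
\frac{\kappa_s}{a+1}\le Y:=2+\sum_{u\text{ active}}\kappa_u\mathbf 1\{X_u>\kappa_u/2\}.
\]
The mean and variance of $X_u$ are at most $\kappa_un/N_u\le\kappa_u/4$. Chebyshev's inequality gives $\PP\{X_u>\kappa_u/2\}\le16n/(N_u\kappa_u)$, and~\eqref{eq:geometric} then gives $\EE Y\le3$. Summing over the $n$ steps,
\[
\mathcal K\le36n\lambda^2+12/C_2.
\]
Fix $C_2$ with $12/C_2\le c_1/2$. By~\eqref{eq:kl_lower}, $n\ge cL/\lambda^2=cLR^2/\Delta^2$. Therefore $b+LR_y(b)^2/\Delta^2\le C\bar T$, which together with~\eqref{eq:floor} proves the claim.
\end{proof}

\subsection{A certificate with a learned allocation}

The matching audit is built from independent rounds. A \emph{round with budget} $b\in(0,N)$ has two stages.
\begin{enumerate}[leftmargin=2em]
\item \emph{Pilot.} In each block with $2^s>b$, inspect each item independently with probability $p_s=b/\sqrt{2^sN}$. Let $\widehat k_s$ be the number of relevant items found, divided by $p_s$. Put $\widehat R=\sum_{s:\,2^s>b}(2^s\widehat k_s)^{1/2}$.
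\item \emph{Main sample.} Set $t_s=1$ if $2^s\le b$. Otherwise, with $0/0=0$, set
\[
t_s=\min\Bigl\{1,\ \max\Bigl\{p_s,\ b\,(2^{-s}\widehat k_s)^{1/2}/\widehat R\Bigr\}\Bigr\}.
\]
Using fresh randomness, select each item of block $s$ independently with probability $t_s$, whether or not it has been seen before. Let $F_s$ be the number of relevant items selected.
\end{enumerate}
Call $\theta$ \emph{admissible} if $0<\theta\le b/(2N)$. For such $\theta$, define
\[
Z(\theta):=e^{\theta m}\prod_s\Bigl(1-\frac{1-e^{-\theta}}{t_s}\Bigr)^{F_s}.
\]
This is positive, because $t_s\ge b/N\ge2\theta$. Its mean can be computed exactly, so a poor pilot affects the cost of the audit but not its validity.

\begin{lemma}[One round]
\label{lem:round}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item A round inspects at most $10b$ items in expectation.
\item For every $y$ and every fixed admissible $\theta$, we have $\EE_yZ(\theta)=e^{\theta(m-|y|)}$.
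\item There is an absolute constant $C_3$ with the following property. If $|y|<m$, $\ell\ge1$, and $C_3\Psi(y,\ell)\le b<N$, then every $\theta\in[4\ell/\Delta,\,8\ell/\Delta]$ is admissible and satisfies $\PP_y\{Z(\theta)<e^\ell\}\le1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The blocks with $2^s\le b$ contain at most $2b$ items. Over the other blocks, $\sum_s2^sp_s\le3.5b$ and $\sum_s2^st_s\le4.5b$. This proves (a).

Write $x=1-e^{-\theta}\le\theta$. Given the pilot, the variables $F_s\sim\mathrm{Bin}(k_s,t_s)$ are independent, and $(1-x/t_s)^{F_s}$ has mean $(1-x)^{k_s}=e^{-\theta k_s}$. This proves (b).

For (c), write $R=R_y(b)$ and take $C_3\ge16$. Since $\Psi(y,\ell)<N$ and $R_y$ is non-increasing, \eqref{eq:psi} gives
\begin{equation}
\label{eq:budget}
\frac Nb\le\frac{\Delta}{C_3\ell},\qquad \frac{R^2}b\le\frac{\Delta^2}{C_3\ell}.
\end{equation}
The first inequality proves admissibility.

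Let $V=\sum_{s:\,t_s<1}k_s/t_s$, and consider a block in this sum with $k_s\ge1$. If $\widehat k_s\ge k_s/2$, it contributes at most $\sqrt2\,\widehat R\sqrt{2^sk_s}/b$. Otherwise it contributes at most $k_s/p_s$, and by Chebyshev's inequality this case has probability at most $4/(k_sp_s)$. Jensen's inequality gives $\EE_y\widehat R\le R$. Hence
\[
\EE_yV\le\frac{\sqrt2R^2}b+\sum_s\frac4{p_s^2}\le\frac{\sqrt2R^2}b+\frac{8N^2}{b^2}.
\]
By~\eqref{eq:budget}, a sufficiently large $C_3$ ensures that $V\le\Delta^2/(128\ell)$ with probability at least $0.9$.

The binomial generating function also gives
\[
\EE_y[Z(\theta)^{-1}\mid\text{pilot}]
=e^{-\theta\Delta}\prod_s\Bigl(1+\frac{x^2(1-t_s)}{t_s-x}\Bigr)^{k_s}
\le\exp(-\theta\Delta+2\theta^2V).
\]
When $V\le\Delta^2/(128\ell)$, the right-hand side is at most $e^{-3\ell}$. By Markov's inequality, $\PP_y\{Z(\theta)<e^\ell\}\le0.1+e^{-2\ell}\le1/4$.
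\end{proof}

\subsection{Optimality at every labelling}

\begin{theorem}[Label complexity of a ranked pool]
\label{thm:ranked}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item There is a valid audit, depending only on $N$, $m$, and $\delta$, that passes with probability one whenever $|y|<m$, and for every such $y$ satisfies
\[
\EE_yT\le C\,\Psi\bigl(y,\ L+\log\log(em/\Delta)\bigr).
\]
\item For every $y$ with $|y|<m$, we have $\OPT(\mathcal U(y))\asymp\Psi(y,L)$.
\item Over valid audits that succeed on $\{y:|y|<m\}$,
\[
\inf\ \max_{y:\,|y|<m}\ \frac{\EE_yT}{\OPT(\mathcal U(y))}\asymp1+\frac{\log\log(em)}{\log(1/\delta)},
\]
and the audit in (i) attains this order.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $i\ge1$, put $b_i=2^iN/m$ and $\ell_i=L+\log(2i^3)$. At step $i$, if $b_i\ge N$, inspect the whole pool and stop, passing exactly when $|y|<m$. Otherwise run a fresh round with budget $b_i$. Pass if $Z(\theta)\ge e^{\ell_i}$ for one of the $i$ admissible values $\theta=1/m,\,2/m,\,4/m,\dots,2^{i-1}/m$, and otherwise go to step $i+1$. By Lemma~\ref{lem:round}(b) and Markov's inequality, the error probability is at most $\sum_ii\,e^{-\ell_i}=\delta\pi^2/12\le\delta$.

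Fix $y$ with $|y|<m$. Put $L'=L+\log\log(em/\Delta)$ and $\Psi_*=\Psi(y,L')\ge N/m$. Let $i_0\ge1$ be the first index with $b_{i_0}\ge\Psi_*$. Then $b_{i_0}\le2\Psi_*$, so Lemma~\ref{lem:psi} gives $2^{i_0}\le4L'(m/\Delta)^2$. In particular, $\log i_0\le CL'$. For $i=i_0+j$ with $j\ge0$, it follows that
\[
\ell_i\le C(1+j)L',\qquad \Psi(y,\ell_i)\le C(1+j)\Psi_*,\qquad b_i\ge2^j\Psi_*.
\]
Hence there is an absolute constant $j_0$ such that $b_i\ge C_3\Psi(y,\ell_i)$ for all $i\ge i_0+j_0$.

At such a step, either the audit takes a census or Lemma~\ref{lem:round}(c) applies. In the latter case $[4\ell_i/\Delta,\,8\ell_i/\Delta]\subseteq[1/m,\,2^{i-1}/m]$, so this interval contains one of the values tested. The audit therefore stops with probability at least $3/4$, whatever happened earlier. By Lemma~\ref{lem:round}(a),
\[
\EE_yT\le\sum_{i\ge1}10\,b_i\,4^{-(i-i_0-j_0)_+}\le Cb_{i_0}\le C\Psi_*.
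\]

(ii) The lower bound is Proposition~\ref{prop:local}. For the upper bound, the audit may use $\Delta$ and $\Psi(y,L)$. Run the procedure above with $b_i=2^i\Psi(y,L)$, testing only $\theta=4\ell_i/\Delta$, and only when it is admissible. Validity holds as before. Every $y'\in\mathcal U(y)$ has margin $\Delta$, and Lemma~\ref{lem:psi} gives $\Psi(y',\ell_i)\le Ci\,\Psi(y,L)$. After an absolute number of steps, each step therefore stops with probability at least $3/4$, and the expected cost is at most $C\Psi(y,L)$.

(iii) The upper bound follows from (i), (ii), and Lemma~\ref{lem:psi}. The lower bound follows from Theorem~\ref{thm:adapt}, since $\OPT(\mathcal U(y))\le\OPT_{|y|}$.
\end{proof}

\begin{remark}[What a ranking can save]
If all missed items lie in the first $d$ ranks, then $\Psi(y,L)\le NL/\Delta+\min\{d,\,2dkL/\Delta^2\}$. For example, fix $\delta$, let $m$ be large, and take $\Delta=\lceil\sqrt m\rceil$ and $d\le N/\sqrt m$. By Theorem~\ref{thm:main}, an audit that treats all items symmetrically needs a constant fraction of the pool. The ranked audit needs $O(N\log\log m/\sqrt m)$ labels, without being told $d$ or $\Delta$. By~\eqref{eq:floor}, however, even a perfect ranking cannot remove the search term $\min\{N,NL/\Delta\}$.
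\end{remark}

\section{Worked example: planning an audit}
\label{sec:example}

The numerical example in~\cite{ASN} certifies at most $853$ misses among $70{,}000$ excluded items, from a sample of $300$ containing no relevant item. Take accordingly $N=70{,}000$, $m=854$, $\delta=0.025$, and $\beta=0$. The lower bound~\eqref{eq:asn} is just under $80$ labels. Proposition~\ref{prop:zero} gives $\OPT_0\approx299.9$. Thus, when nothing has been missed, no adaptive audit that is sure to pass can save even one label on average.

If the generator has missed $k=427$ items, the target is met comfortably, but the sample of $300$ is free of relevant items with probability only about $0.16$. The evidence curve gives $n_{427}(L)\approx1{,}900$. For $k=768$, about nine tenths of the threshold, it gives $n_{768}(L)\approx31{,}700$. These two figures are the leading terms of Theorem~\ref{thm:main}, and are not exact optima at this value of $\delta$. They indicate how quickly the audit cost grows as a generator is tuned towards its target.

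\section{Conclusion and future directions}
\label{sec:conclusion}

The cost of a coverage certificate depends on the margin between the target and the true miss count. Without side information, exact hypergeometric tests on a uniformly growing sample are optimal to first order, whether or not that margin is known. With a ranking, the cost is described by~\eqref{eq:psi}, and the audit can learn its allocation without any assumption that the ranking is accurate.

\paragraph{Limits of the results.}
For $k>0$ we have assumed $m\le N/2$. The leading constants in Theorems~\ref{thm:main} and~\ref{thm:adapt} are sharp as $\min\{\log(1/\delta),N\}\to\infty$, and we do not claim that the exponent $1/4$ in the error term is best possible. Theorem~\ref{thm:ranked} holds up to absolute constants that we have not optimised.

\paragraph{Further directions.}
A sharp constant for ranked pools would need a finer benchmark than $\mathcal U(y)$. Matching bounds for recall when both pools must be sampled, and for audits with noisy labels, are also left open.

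\end{document}
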